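\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sh}{\mathfrak{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Sym}{Sym}

\title{Weight decay makes the topology of loss surfaces\\ polynomial in the width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum of the Betti numbers of a sublevel set measures the complexity of a loss surface. The known bounds for smooth networks are superexponential in the width $h$, and they stay the same when an $\ell_2$ penalty is added. We prove that the penalty changes the order of growth. Consider a feedforward or residual network of any fixed depth, whose activation is analytic and vanishes at the origin, such as $\tanh$. With any positive weight decay, and at every level outside a closed countable set, the sum of the Betti numbers is at most polynomial in $h$. Modulo permutations of the hidden units, it is bounded independently of $h$. Each single Betti number is eventually equal to a polynomial in $h$. For the features that persist over a range of levels of fixed length, the two bounds hold at every level, and they depend on neither the number of samples nor the input dimension. Without the penalty, three samples already produce a sum of at least $3^h-3$.
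\end{abstract}

\section{Introduction}\label{sec:intro}

Gradient methods train very wide networks successfully, although the loss is far from convex. One way to quantify this lack of convexity is to study the sublevel sets $S(c)$, which consist of the parameters whose loss is at most $c$. The connected components of $S(c)$ are the basins at level $c$. Its higher Betti numbers count the holes, each of which forces a saddle point at or below that level.

Bucarelli, D'Inverno, Bianchini, Scarselli and Silvestri \cite{BDBSS} proposed the sum $B(S(c))$ of all the Betti numbers as a measure of the complexity of the loss. Using the theory of Pfaffian functions, they obtained bounds that are superexponential in the width $h$ and exponential in the square of the number $m$ of samples. They observed that an $\ell_2$ penalty leaves these bounds unchanged. They left open whether this is a property of the loss or an artifact of the estimate.

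The point matters because weight decay is a standard part of training. If the regularized landscape were as complex as these bounds allow, every additional unit would multiply the amount of topology that it contains. We therefore address the following questions.
\begin{enumerate}
\item \textit{Does weight decay change the growth of the topological complexity of the loss?}
\item \textit{Does a wider network keep acquiring new basins and holes, or only permuted copies of a bounded number of them?}
\end{enumerate}

\subsubsection*{Our contribution}

We answer both questions for networks of arbitrary depth, with or without skip connections, whose activation is analytic and vanishes at $0$. No genericity assumption is made on the data.
\begin{itemize}
\item For every $\lambda>0$ and every level $c$ outside a closed countable set, $B(S(c))\le Ch^K$. Modulo permutations of the hidden units, the sum of the Betti numbers is at most $C$ at all widths (Theorem \ref{th:main}).
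\item At these levels the homology stabilizes. In each fixed degree it is spanned by cycles lying in subnetworks of bounded width, and its dimension is eventually a polynomial in $h$ (Theorem \ref{th:main}).
\item At every level, the same two bounds hold for the features that survive from $c$ to $c+\varepsilon$. The constants do not depend on the sample size or on the input dimension (Theorem \ref{th:persistent}).
\item Three examples show what cannot be improved. For $\lambda=0$ the growth can be exponential. For $\lambda>0$ the exponent $K$ cannot be uniform in $c$, and the sublevel sets can stay disconnected modulo permutations at all large widths (Propositions \ref{pr:zero}--\ref{pr:basins}).
\end{itemize}

The mechanism is as follows. Under weight decay only boundedly many units can be large. The other units work where the activation is almost linear, and linear units can be rotated into one another, not merely permuted. After linearization, their contribution to the topology is that of a Stiefel manifold, whose total Betti number does not grow with $h$. What remains is the choice of the large units, and there are polynomially many choices. To pass from the linearized network to the true one, we prove a Sard theorem that holds for all widths at once.

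Section \ref{sec:related} reviews earlier work, and Section \ref{sec:prelim} fixes the notation. The results are stated in Section \ref{sec:main}, and Section \ref{sec:concl} discusses their limits. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Pfaffian bounds on Betti numbers \cite{Zell} were applied to decision regions in \cite{BS} and to loss surfaces in \cite{BDBSS}. Lezeau and Lotz \cite{LL} have since obtained bounds polynomial in the width for the decision boundaries of shallow sigmoid networks with rational weights. Those are subsets of an input space of fixed dimension, whereas the dimension of the parameter space grows with $h$. We know of no earlier subexponential bound in $h$ for the total Betti number of the loss sublevel sets of deep $\tanh$ networks.

Most work on the topology of the loss concerns connectedness. Large width removes spurious valleys or connects sublevel sets in several settings \cite{FB,VBB,Ng}, although suboptimal local minima can exist at any width \cite{DLS}. The critical manifolds created by permutation symmetry are counted in \cite{Simsek}. It is conjectured in \cite{Ent} that the solutions found by stochastic gradient descent lie in a single basin modulo this symmetry. For regularized losses, Bottman, Cooper and Lerario \cite{BCL} study when a penalty makes the loss a Morse function, and \cite{KMP,EY} describe the connectivity of the global minima of two-layer ReLU networks.

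The closest earlier technique is that of Jacot, Golikov, Hongler and Gabriel \cite{JGHG}. They rewrite the $\ell_2$-regularized loss in terms of the Gram matrices of the hidden representations. For homogeneous activations, they deduce that the optimal value stops changing beyond a finite width. We use their reformulation in Lemma \ref{lem:gram}.

Two results in real algebraic geometry have a similar flavor to ours. Sets defined by a fixed number of quadratic inequalities have Betti numbers polynomial in the dimension \cite{Barv}. Sets defined by symmetric polynomials of bounded degree have polynomial Betti numbers after taking the quotient by permutations, but may have exponential ones before \cite{BR}. Neither result applies to the loss, whose quotient turns out to be of bounded complexity.

We borrow three further ideas. Stability is expressed through FI-modules \cite{CEF,CEFN}. Persistent features of a transcendental function are bounded by approximating it with a simpler one, as in \cite{BPPSS}. The dependence on the sample size is removed by the layer-by-layer Rademacher argument of \cite{NTS,GRS}; see \cite{VSS} for nonhomogeneous activations.

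\section{Preliminaries}\label{sec:prelim}

\paragraph{Feedforward and residual networks ---}
A network has $L\ge2$ layers, and its $L-1$ hidden layers have width $h$. Its parameters are the augmented matrices $\theta=(W^1,\dots,W^L)$, where $W^l=[b^l,\tilde W^l]$. Write $\hat z=\binom{1}{z}$. For an input $x\in\R^{n_0}$, put
\[
z^0=x,\qquad a^l=W^l\hat z^{\,l-1},\qquad z^l=\sigma(a^l)+\rho_l\,z^{l-1}\quad(1\le l<L),\qquad f_\theta(x)=a^L\in\R .
\]
The fixed numbers $\rho_l\in\{0,1\}$, with $\rho_1=0$, indicate the skip connections. Throughout the paper,
\[
\sigma:\R\to\R\ \text{ is real-analytic and }\ \sigma(0)=0 .
\]
Examples are $\tanh$, $\arctan$, the centered logistic function, GELU and SiLU.

\paragraph{Loss functions ---}
The dataset is $(x_i,y_i)_{i=1}^m$, with $|x_i|\le r_0$ and labels in a compact interval $\mathcal Y$. The per-sample loss $\ell:\R\times\mathcal Y\to[0,\infty)$ is real-analytic on a neighborhood of its domain. This covers the Mean Squared Error (MSE) $(u-y)^2$, with or without an analytic output nonlinearity. It also covers the Binary Cross-Entropy (BCE) with sigmoid output, $\log(1+e^u)-yu$. As in \cite{BDBSS}, all parameters are penalized and the layers are not rescaled with the width:
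\[
\mathcal L(\theta)=\frac1m\sum_{i=1}^m\ell(f_\theta(x_i),y_i),\qquad
F_h(\theta)=\mathcal L(\theta)+\lambda\|\theta\|^2,\qquad
S_h(c)=\{\theta:F_h(\theta)\le c\}.
\]
Here $\|\theta\|^2$ is the sum of the squares of all parameters. Unless stated otherwise $\lambda>0$, so $S_h(c)$ is compact.

\paragraph{Symmetries ---}
Let $\Gamma_h$ be the group that permutes the units inside each hidden layer, using the same permutation in layers $l-1$ and $l$ whenever $\rho_l=1$. It preserves $F_h$. For a feedforward network it is $\Sh_h^{L-1}$. The \emph{channel} $j$ consists of the $j$-th units of all hidden layers. The permutations of the channels form a subgroup $\Sh_h\subset\Gamma_h$.

\paragraph{Betti numbers ---}
We fix a field $\Bbbk$ and write $b_k(S)=\dim H_k(S;\Bbbk)$ and $B(S)=\sum_kb_k(S)$. Whenever a quotient by a finite group is involved, $\Bbbk=\Q$. For $S\subset S'$, the \emph{persistent Betti sum} is
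\[
B(S\to S')=\operatorname{rank}\big(H_*(S)\to H_*(S')\big).
\]
Its part in degree zero is the number of components of $S'$ that meet $S$.

\paragraph{FI-modules ---}
Let FI be the category of finite sets and injections. An \emph{FI-module} is a functor $V$ from FI to $\Bbbk$-vector spaces. We write $V(h)$ for its value on $[h]=\{1,\dots,h\}$. It is \emph{finitely generated} if there are finitely many elements whose images under all injections span every $V(N)$.

We may index the channels by any finite set $N$. An injection $N\to N'$ embeds one parameter space in the other, by giving weight zero to all new parameters. This embedding preserves the regularized loss. Hence $N\mapsto H_k(S_N(c))$ is an FI-module.

\begin{theorem}[{\cite[Theorems A and B]{CEFN}}]\label{th:cefn}
Let $V$ be a finitely generated FI-module over a field. Every submodule of $V$ is finitely generated, and $\dim V(h)$ agrees with a polynomial in $h$ for all large $h$.
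\end{theorem}

\section{Main Results}\label{sec:main}

The first theorem concerns the ordinary Betti numbers of the sublevel sets.

\begin{theorem}[Polynomial growth and stability]\label{th:main}
Fix $\sigma$, $\ell$, $L$, the skip connections, the dataset and $\lambda>0$. Let $E$ be the closure of the set of all critical values of all the functions $F_h$. Then $E$ is countable. For every $c\notin E$ there are constants $C$ and $K$ such that, for all $h\ge1$,
\begin{enumerate}
\item[(i)] $B(S_h(c))\le Ch^K$;
\item[(ii)] $B(S_h(c)/\Gamma_h)\le C$;
\item[(iii)] $b_k(S_h(c))=0$ unless $|k-rh|\le C$ for some integer $0\le r\le m(L-1)$.
\end{enumerate}
Moreover, for every degree $k$ there is a width $h_k$ such that, for all $h\ge h_k$,
\begin{enumerate}
\item[(iv)] $b_k(S_h(c))$ equals a fixed polynomial in $h$ of degree at most $K$;
\item[(v)] $H_k(S_h(c))$ is spanned by the images of $H_k(S_{h_k}(c))$ under the injections $[h_k]\to[h]$;
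\item[(vi)] $H_k(S_h(c)/\Gamma_h;\Q)\to H_k(S_{h+1}(c)/\Gamma_{h+1};\Q)$ is an isomorphism.
\end{enumerate}
\end{theorem}

For $k=0$, the theorem says that every basin contains a network of bounded width. It also says that, modulo permutations, widening eventually neither creates nor merges basins. Statements (i) and (ii) go beyond stability in each fixed degree, because they include the holes whose dimension grows with $h$. Proposition \ref{pr:cube} shows that such holes occur.

The second theorem has no exceptional levels and is uniform in the data.

\begin{theorem}[Bounds independent of the sample size]\label{th:persistent}
Let $c\ge0$ and $0<\varepsilon\le1$. There are constants $C$ and $K$, depending only on $\sigma,\ell,L,\lambda,r_0,c$ and $\varepsilon$, with the following property. For every sample size $m$, input dimension $n_0$, dataset and width $h\ge1$,
\[
B\big(S_h(c)\to S_h(c+\varepsilon)\big)\le Ch^K,
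\qquad
B\big(S_h(c)/\Gamma_h\to S_h(c+\varepsilon)/\Gamma_h\big)\le C .
\]
One can take $K\le\kappa\,\varepsilon^{-2}$, with $\kappa$ independent of $\varepsilon$.
\end{theorem}

Thus, up to permutations, the number of basins and holes that are present at level $c$ and survive to level $c+\varepsilon$ has a bound in which $h$, $m$ and $n_0$ do not appear.

\subsection{The role of regularization and the limits of the bounds}

In the three propositions below, $L=2$, $\sigma=\tanh$ and the loss is the MSE. The first is an elementary example showing that Theorem \ref{th:main} fails without the penalty.

\begin{proposition}\label{pr:zero}
For the dataset $(-1,0),(0,1),(1,0)$, for $\lambda=0$ and for every $0\le c<1/6$, we have $B(S_h(c))\ge3^h-3$.
\end{proposition}

On this dataset, any positive weight decay therefore turns exponential growth into polynomial growth, at all but countably many levels. In the next example the sublevel sets can be computed exactly.

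\begin{proposition}\label{pr:cube}
Take the single sample $(0,y)$ with $|y|>1+\lambda$, and let $c_k=\min F_k$. Then $c_0>c_1>c_2>\cdots$. If $1\le k\le h$ and $c_k\le c<c_{k-1}$, then $S_h(c)$ is homotopy equivalent to the $(h-k)$-skeleton of the cube $[-1,1]^h$. In particular,
\[
B(S_h(c))=1+\sum_{i=0}^{k-1}(-1)^{k-1-i}\,2^i\binom hi .
\]
\end{proposition}

This is a polynomial in $h$ of degree $k-1$, so the exponent is unbounded as $c$ decreases to the point $\lim c_k$ of $E$. Also, $B(S_h(c_h))=2^h$. Hence no polynomial bound on $B(S_h(c))$ can hold uniformly in $c$.

Finally, the bounded number of basins in Theorem \ref{th:main}(ii) need not be one.

\begin{proposition}\label{pr:basins}
Fix $\lambda>0$ and distinct inputs $x_1,\dots,x_m\in\R^{n_0}$ with $m\ge n_0+2$. There are $\varepsilon_0,\gamma>0$ such that, for every integer $k\ge1$, some choice of labels has the following property. The minimum $F_*$ of $F_h$ is the same for all $h\ge k$. For all $h\ge2k$ and all $c\in[F_*+\varepsilon_0/2,\,F_*+\varepsilon_0]$,
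\[
b_0(S_h(c))\ge\binom hk,\qquad b_0(S_h(c)/\Gamma_h)\ge\gamma\sqrt k .
\]
\end{proposition}

\begin{remark}[Residual connections]
Both theorems hold for every pattern of skip connections. Skip connections may change the constants, but they do not change the type of the bounds.
\end{remark}

\section{Conclusions}\label{sec:concl}

For analytic activations that vanish at the origin, an $\ell_2$ penalty changes the topology of the loss in a way that Pfaffian estimates do not detect. At all but countably many levels, the total Betti number grows at most polynomially with the width, at any fixed depth. All of this growth comes from permutations of the units.

The results have limits. The constants $C$ and the widths $h_k$ are not explicit and may be very large. The proofs use that $\sigma$ is differentiable and vanishes at $0$, and that the biases are penalized. They do not cover ReLU or the uncentered logistic function. We have not determined whether the growth can be superpolynomial at a fixed level $c\in E$. We also do not know whether the total Betti number, like each single one, is eventually given by an exact formula in $h$.

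\appendix
\section{Appendix}

\subsection{Standard tools}

\emph{Definable} means definable in the o-minimal structure $\R_{\mathrm{an}}$, which contains the restrictions of analytic functions to compact boxes. We use the following facts.
\begin{itemize}
\item[(F1)] A compact definable set has a finite triangulation in which finitely many prescribed definable subsets are unions of open simplices \cite[Ch.~8]{vdD}.
\item[(F2)] The critical points of a real-analytic function that lie in a compact set give finitely many critical values \cite{SS}.
\item[(F3)] A continuous surjection between compact triangulable spaces whose fibers are convex sets induces an isomorphism in homology. This is a case of the Vietoris--Begle theorem \cite{Bredon}.
\item[(F4)] If a finite group $\Gamma$ acts linearly and preserves a compact definable set $S$, then $H_*(S/\Gamma;\Q)$ is the space of coinvariants $H_*(S;\Q)_\Gamma$ \cite{Bredon}.
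\item[(F5)] Borel--Moore homology $\bar H_*$ is covariant for proper maps and equals $H_*$ on compact triangulable spaces. It satisfies $\bar H_k(\R^i\times Y)=\bar H_{k-i}(Y)$. For $X$ closed in a locally compact space $Y$, there is a natural exact sequence
\[
\cdots\to\bar H_k(X)\to\bar H_k(Y)\to\bar H_k(Y\setminus X)\to\bar H_{k-1}(X)\to\cdots
\]
\cite[Ch.~V]{Bredon}.
\item[(F6)] The Stiefel manifold $\mathrm{St}_r(\R^n)$ of orthonormal $r$-frames is empty for $n<r$ and is $(n-r-1)$-connected for $n\ge r$. For $n\ge r$ it has a CW structure with $2^r$ cells, of dimensions $\sum_{i\in I}(n-i)$ for $I\subset[r]$ \cite[\S3.D]{Hatcher}.
\end{itemize}

\subsection{Linearizing the activation near the origin}

Let $\chi:\R\to[0,1]$ be continuous and piecewise linear, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For $0<\eta\le1$, put
\[
\sigma_\eta(t)=\sigma'(0)\,t+\chi(t/\eta)\big(\sigma(t)-\sigma'(0)\,t\big).
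\]
This function is linear on $[-\eta,\eta]$. A superscript $\eta$, as in $F_h^\eta$ and $S_h^\eta$, refers to the network with activation $\sigma_\eta$.

\begin{lemma}\label{lem:lin}
For $R>0$ there are constants $M$ and $C_0$, depending only on $\sigma,\ell,L,r_0$ and $R$, with the following property. If $\|\theta\|\le R$ and $0<\eta\le1$, then:
\begin{itemize}
\item $|\hat z^{\,l}|\le M$ in both networks, for all $0\le l<L$ and $|x|\le r_0$;
\item $f_\theta$ is $C_0$-Lipschitz on $\{|x|\le r_0\}$;
\item $|F_h^\eta(\theta)-F_h(\theta)|\le C_0\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
On every bounded interval, $\sigma$ is Lipschitz and $|\sigma(t)|,|\sigma_\eta(t)|\le C|t|$, uniformly in $\eta$. Applied coordinatewise, these inequalities give the same inequalities for Euclidean norms, in any dimension. Since $|a^l|\le R|\hat z^{\,l-1}|$, the first two claims follow by induction on $l$.

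The functions $\sigma_\eta$ and $\sigma$ differ only for $|t|\le2\eta$, where $|\sigma(t)-\sigma'(0)t|\le Ct^2$. Hence $|\sigma_\eta(a)-\sigma(a)|\le2C\eta|a|$ for every vector $a$. Let $e_l$ be the distance between the outputs of layer $l$ in the two networks. Then $e_0=0$ and $e_l\le C'\eta+C'e_{l-1}$, with $C'$ independent of $h$. So the two network outputs differ by $O(\eta)$. The last claim follows because $\ell$ is Lipschitz on compact sets.
\end{proof}

\subsection{Reduction to Gram matrices}

Put $d=m(L-1)$. Let $A^l$ and $\hat Z^l$ be the matrices whose $i$-th columns are $a^l$ and $\hat z^{\,l}$ on the input $x_i$, so that $A^l=W^l\hat Z^{l-1}$. Let $u=(A^L)^\top\in\R^m$, and write $\bar\ell(u)=\frac1m\sum_i\ell(u_i,y_i)$.

The \emph{state} of channel $j$ is $\xi_j=(\xi_j^1,\dots,\xi_j^{L-1})\in\R^d$, where $\xi^l_j\in\R^m$ is the $j$-th row of $A^l$. The outputs of unit $j$ of layer $l$ on the sample form the vector $\psi_l(\xi_j)$, where
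\[
\psi_0=0,\qquad \psi_l(\xi)=\sigma(\xi^l)+\rho_l\,\psi_{l-1}(\xi).
\]
Define $\psi_l^\eta$ in the same way from $\sigma_\eta$. Call a state $\xi$ \emph{small} if $\|\xi\|_\infty\le\eta$, and \emph{large} otherwise. We write $\Sym_d$ for the symmetric $d\times d$ matrices.

\begin{lemma}\label{lem:gram}
Let $0\le c'\le\lambda R^2$ and $K=\lfloor M^2R^2/\eta^2\rfloor$. There are a continuous map $\tau:\R^d\to\R^q$, definable on bounded boxes, and a compact definable set $\mathcal K\subset\R^m\times\Sym_d\times\R^q$, such that:
\begin{itemize}
\item[(G1)] $\tau$ vanishes on small states;
\item[(G2)] if $(u,G,s)\in\mathcal K$ and $G\succeq\sum_{a=1}^n\xi_a\xi_a^\top$ with all $\xi_a$ large, then $n\le K$;
\item[(G3)] the FI-module $N\mapsto H_*(S_N^\eta(c'))$ is isomorphic to $N\mapsto H_*(T_N)$, where
\begin{equation}\label{eq:T}
T_N=\Big\{(u,\xi)\in\R^m\times(\R^d)^N:\ \Big(u,\ \sum_{j\in N}\xi_j\xi_j^\top,\ \sum_{j\in N}\tau(\xi_j)\Big)\in\mathcal K\Big\}
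\end{equation}
and injections act on $T_N$ by inserting zero states.
\end{itemize}
The pair $(\tau,\mathcal K)$ depends on the data only through the labels and the $m\times m$ matrix $\Sigma^0=(\hat x_i\cdot\hat x_{i'})_{i,i'}$.
\end{lemma}

\begin{proof}
We start with the linear algebra behind \cite{JGHG}. Let $\hat Z$ and $A$ be matrices with $m$ columns, and let $Q=(\hat Z^\top\hat Z)^{1/2}$. Then
\begin{equation}\label{eq:cost}
\exists\,W:\ W\hat Z=A,\ \|W\|^2\le t
\quad\Longleftrightarrow\quad
\exists\,P\succeq0:\ A^\top A=QPQ,\ \tr P\le t .
\end{equation}
Given $W$, write $\hat Z=UQ$ with $U$ a partial isometry, and take $P=U^\top W^\top WU$. Given $P$, we have $\ker\hat Z=\ker Q\subset\ker A$. So $W=A\hat Z^+$ satisfies $W\hat Z=A$, and $\|W\|^2=\tr(Q^+A^\top AQ^+)\le\tr P$. Here $^+$ denotes the pseudoinverse.

On small states, $\psi_l^\eta$ agrees with a linear map $\Lambda_l$. Define $\tau=(\tau_1,\dots,\tau_{L-1})$ by
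\[
\tau_l(\xi)=\psi_l^\eta(\xi)\,\psi_l^\eta(\xi)^\top-\Lambda_l\,\xi\xi^\top\Lambda_l^\top .
\]
Then (G1) holds. Given a triple $(u,G,s)$, let $G^1,\dots,G^{L-1}$ be the diagonal $m\times m$ blocks of $G$, and put
\[
G^L=uu^\top,\qquad \Sigma^l=\one\one^\top+\Lambda_lG\Lambda_l^\top+s_l\quad(1\le l<L).
\]
If the triple comes from channel states as in \eqref{eq:T}, then $G^l=(A^l)^\top A^l$ and $\Sigma^l=(\hat Z^l)^\top\hat Z^l$.

Let $\mathcal K$ be the set of triples for which $G\succeq0$, each $\Sigma^l$ is positive semidefinite with diagonal entries at most $M^2$, and there exist $P^1,\dots,P^L\succeq0$ with
\[
G^l=Q^{l-1}P^lQ^{l-1}\quad(1\le l\le L),\qquad
\bar\ell(u)+\lambda\sum_l\tr P^l\le c',
\]
where $Q^l=(\Sigma^l)^{1/2}$. These conditions are closed. They bound the $P^l$ and $\Sigma^l$, hence the $G^l$, and hence $u$, $G$ and $s$. So $\mathcal K$ is compact and definable.

By \eqref{eq:cost} and Lemma \ref{lem:lin}, the map $\theta\mapsto(u,\xi)$ sends $S_N^\eta(c')$ onto $T_N$. The point $(u,\xi)$ determines all the matrices $A^l$ and $\hat Z^l$. Its fiber is therefore
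\[
\big\{\theta:\ W^l\hat Z^{l-1}=A^l\text{ for all }l,\quad \lambda\|\theta\|^2\le c'-\bar\ell(u)\big\},
\]
which is convex. The map commutes with injections, so (F1) and (F3) give (G3).

Finally, suppose that $G\succeq\sum_{a\le n}\xi_a\xi_a^\top$. Then $\sum_a\xi_a^l(\xi_a^l)^\top\preceq Q^{l-1}P^lQ^{l-1}$. Hence $\xi_a^l=Q^{l-1}\omega_a^l$, where $\omega_a^l=(Q^{l-1})^+\xi_a^l$ and $\sum_a|\omega_a^l|^2\le\tr P^l$. The rows of $Q^{l-1}$ have norm at most $M$. Thus
\[
\sum_a\|\xi_a\|_\infty^2\le M^2\sum_l\tr P^l\le M^2R^2,
\]
which gives (G2).
\end{proof}

\subsection{The homology of the reduced sets}

\begin{definition}
Fix $K$ and $d$. A graded FI-module $V=\bigoplus_kV_k$ is \emph{tame} if each $V_k$ is finitely generated and there is a constant $C$ such that, for all $h\ge1$:
\begin{itemize}
\item[(a)] $\dim V(h)\le Ch^K$;
\item[(b)] $\dim V(h)_{\Sh_h}\le C$, a condition required only when $\Bbbk=\Q$;
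\item[(c)] $V_k(h)=0$ unless $|k-rh|\le C$ for some $r\in\{0,\dots,d\}$.
\end{itemize}
\end{definition}

Tameness is preserved by degree shifts, graded submodules, quotients and extensions. For finite generation this uses Theorem \ref{th:cefn}. For (b) it uses that taking coinvariants is exact over $\Q$.

Consider a family of locally compact spaces $Y_N$ on which injections act functorially by closed embeddings. We call the family tame if $N\mapsto\bar H_*(Y_N)$ is tame. Let $X_N\subset Y_N$ be closed subsets, and suppose that the embeddings preserve both $X_N$ and its complement. By (F5), \emph{if two of $X$, $Y$ and $Y\setminus X$ are tame, then so is the third.} In particular, a family is tame if it has a closed filtration, of length independent of $N$, whose successive differences are preserved by the embeddings and are tame.

\begin{proposition}\label{pr:tame}
Under (G1) and (G2), the family $T_N$ in \eqref{eq:T} is tame.
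\end{proposition}

\begin{proof}
For $0\le p\le n$, let $Y_N^{p,n}$ be the set of triples $(\iota,u,\xi)$ such that $\iota:[n]\to N$ is an injection, the states $\xi_{\iota(1)},\dots,\xi_{\iota(n)}$ are large, and
\[
\Big(u,\ \sum_{j\in N}\xi_j\xi_j^\top,\ \sum_{a\le p}\tau(\xi_{\iota(a)})\Big)\in\mathcal K .
\]
We call the channels in $\im\iota$ \emph{marked}. The unmarked channels enter only through their Gram matrix, and they may be large or small. Let $X_N^{p,n}\subset Y_N^{p,n}$ be the closed subset on which all unmarked channels are small. By (G2), both sets are empty if $n>K$. Injections act by composing with $\iota$ and inserting zero states. They do not change the number of large channels.

\emph{Step 1: $Y^{p,n}$ is tame.} Assume $n\le K$. Let $\mathcal B$ be the set of tuples $(u,\zeta_1,\dots,\zeta_n,G')$ such that the $\zeta_a$ are large, $G'\succeq0$, and
\[
\Big(u,\ G'+\sum_{a\le n}\zeta_a\zeta_a^\top,\ \sum_{a\le p}\tau(\zeta_a)\Big)\in\mathcal K .
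\]
This is a bounded, locally closed, definable set, and it does not depend on $N$. Map $Y_N^{p,n}$ to $\mathcal B$ by $\zeta_a=\xi_{\iota(a)}$ and $G'=\Xi^\top\Xi$, where the rows of $\Xi$ are the unmarked states. This map is unchanged by injections.

By (F1), $\mathcal B$ is a finite union of open simplices of a triangulation of its closure, with $G'$ of constant rank on each. Filter $\mathcal B$ by the dimension of the simplices. This gives a closed filtration of $Y^{p,n}_N$. Each successive difference is the topological disjoint union of the preimages of the simplices of one dimension.

Let $e$ be one of these simplices, and let $r\le d$ be the rank of $G'$ on $e$. Since $e$ is contractible, the range of $G'$ has a continuous orthonormal frame over $e$. So we can write $G'=J^\top J$, where $J$ is a continuous $r\times d$ matrix of rank $r$. The solutions of $\Xi^\top\Xi=G'$ are exactly the matrices $\Xi=UJ$ with $U^\top U=I_r$, and $U=\Xi J^+$. Hence the preimage of $e$ is homeomorphic, naturally in $N$, to
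\[
\bigsqcup_{\iota:[n]\to N}e\times\mathrm{St}_r\big(\R^{N\setminus\im\iota}\big).
\]
Up to a shift by $\dim e$, its Borel--Moore homology is
\[
V(N)=\bigoplus_{\iota}H_*\big(\mathrm{St}_r(\R^{N\setminus\im\iota})\big).
\]

We check that $V$ is tame, using (F6). There are at most $h^n\le h^K$ summands, each of dimension at most $2^r$, and $\Sh_h$ permutes them transitively. This gives (a) and (b). The dimensions of the cells give (c). For $k>0$ we have $V_k(h)=0$ as soon as $h>n+r+k$, so $V_k$ is finitely generated. For $h>n+r$ the Stiefel manifolds are connected, so $V_0$ is generated in widths at most $n+r+1$. This proves Step 1.

\emph{Step 2: $X^{p,n}$ is tame.} We use descending induction on $n$, starting from the empty sets with $n>K$. Filter $Y^{p,n}\setminus X^{p,n}$ by the number $t$ of large unmarked channels, where $1\le t\le K-n$. Being large is an open condition, so the filtration is closed. For the same reason, the part with a given $t$ is a topological disjoint union indexed by $\iota$ and by the set of large unmarked channels.

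Forgetting the last $t$ marks maps $X^{p,n+t}$ onto this part as a trivial covering with $t!$ sheets, naturally in $N$. So the Borel--Moore homology of this part is a quotient of that of $X^{p,n+t}$, which is tame by induction. Hence $Y^{p,n}\setminus X^{p,n}$ is tame. By Step 1, so is $X^{p,n}$.

\emph{Step 3: $T$ is tame.} Filter $T_N$ by the number $p\le K$ of large channels. By (G1), forgetting all marks maps $X_N^{p,p}$ onto the part with exactly $p$ large channels, as a trivial covering with $p!$ sheets. That part is tame by Step 2, and so $T$ is tame. Since $T_N$ is compact, its Borel--Moore homology is its ordinary homology.
\end{proof}

\subsection{The critical values of all widths}

The next lemma splits a sequence of critical points into a convergent part and a vanishing part, as in concentration-compactness arguments \cite{Lions}. The vanishing part sees only the quadratic term of $\phi$.

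\begin{lemma}\label{lem:sard}
Let $g:\R^e\times\R^q\to\R$ and $\phi:\R^n\to\R^q$ be real-analytic, with $\phi(0)=0$ and $D\phi(0)=0$. Let $R_1>0$, and consider the functions
\[
\mathcal G_h(v,\nu_1,\dots,\nu_h)=g\Big(v,\ \sum_{j\le h}\phi(\nu_j)\Big),\qquad h\ge0 .
\]
The set of their values at critical points with $|v|^2+\sum_j|\nu_j|^2\le R_1^2$ has countable closure.
\end{lemma}

\begin{proof}
Write $\phi(\nu)=\phi_2(\nu\nu^\top)+\phi_3(\nu)$, where $\phi_2$ is linear on $\Sym_n$. For $|\nu|\le R_1$ we have $|\phi_3(\nu)|\le C|\nu|^3$ and $|D\phi_3(\nu)|\le C|\nu|^2$. For $k\ge0$, define the analytic function
\[
\mathcal G^*_k=g\Big(v,\ \sum_{j\le k}\phi(\nu_j)+\sum_{a\le n}\phi_2(\omega_a\omega_a^\top)+\sum_{b\le q}t_b\,\phi(\mu_b)\Big)
\]
of the variables $v\in\R^e$, $\nu_j,\omega_a,\mu_b\in\R^n$ and $t_b\in\R$. By (F2), each $\mathcal G_k^*$ has countably many critical values. It suffices to show that every point $c$ of the closure is a critical value of some $\mathcal G_k^*$.

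Take critical points $(v^{i},\nu^{i})$, $i=1,2,\dots$, whose values tend to $c$. Put $s^i=\sum_j\phi(\nu_j^i)$ and $p^i=\nabla_sg(v^i,s^i)$. The critical point equations are
\begin{equation}\label{eq:crit}
\nabla_vg(v^i,s^i)=0,\qquad D\phi(\nu_j^i)^\top p^i=0\quad\text{for all }j .
\end{equation}
Extend each $\nu^i$ by zeros, which preserves \eqref{eq:crit}. Order the $\nu_j^i$ by decreasing norm, so that $|\nu_j^i|\le R_1/\sqrt j$. After passing to a subsequence,
\[
v^i\to v,\qquad s^i\to s,\qquad p^i\to p,\qquad \nu_j^i\to\nu_j\ \text{ for each }j,\qquad \sum_j\nu_j^i(\nu_j^i)^\top\to\Theta .
\]
Then $g(v,s)=c$, $\nabla_vg(v,s)=0$ and $p=\nabla_sg(v,s)$. Each $\nu_j$ is a critical point of $\Phi=\langle p,\phi\rangle$.

The matrix $\Omega=\Theta-\sum_j\nu_j\nu_j^\top$ is positive semidefinite by Fatou's lemma. Since $\sum j^{-3/2}<\infty$, dominated convergence applies to $\sum_j\phi_3(\nu_j^i)$. It gives
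\begin{equation}\label{eq:split}
s=\sum_{j\ge1}\phi(\nu_j)+\phi_2(\Omega).
\end{equation}

Define symmetric matrices $\Pi^i$ by $\langle p^i,\phi_2(\nu\nu^\top)\rangle=\nu^\top\Pi^i\nu$, and define $\Pi$ in the same way from $p$. The second equation in \eqref{eq:crit} reads $2\Pi^i\nu_j^i=-D\phi_3(\nu_j^i)^\top p^i$. Multiply it on the right by $(\nu_j^i)^\top$ and sum over $j$. Dominated convergence gives
\[
2\Pi\Theta=-\sum_jD\phi_3(\nu_j)^\top p\,\nu_j^\top=2\Pi\sum_j\nu_j\nu_j^\top .
\]
Hence $\Pi\Omega=0$. So we can write $\Omega=\sum_{a\le n}\omega_a\omega_a^\top$ with $\Pi\omega_a=0$ for all $a$.

By (F2), the sequence $\Phi(\nu_j)$ takes finitely many values. It also tends to $0$. So there is $k$ such that $\Phi(\nu_j)=0$ for all $j>k$. The tail $\sum_{j>k}\phi(\nu_j)$ lies in the linear span of its terms, because subspaces of $\R^q$ are closed. It therefore equals $\sum_{b\le q}t_b\phi(\mu_b)$, for real $t_b$ and points $\mu_b$ chosen among the $\nu_j$ with $j>k$.

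By \eqref{eq:split}, $\mathcal G_k^*$ takes the value $c$ at the point $(v,\nu_1,\dots,\nu_k,\omega,\mu,t)$. Its derivatives there with respect to $v$, $\nu_j$, $\omega_a$, $\mu_b$ and $t_b$ are
\[
\nabla_vg(v,s),\qquad\nabla\Phi(\nu_j),\qquad2\Pi\omega_a,\qquad t_b\nabla\Phi(\mu_b),\qquad\Phi(\mu_b).
\]
All of them vanish.
\end{proof}

\begin{proposition}\label{pr:E}
The set $E$ of Theorem \ref{th:main} is countable.
\end{proposition}

\begin{proof}
It suffices to treat the critical points $\theta$ with $F_h(\theta)\le c$, for a fixed $c$. These satisfy $\|\theta\|^2\le c/\lambda$.

Regard the $A^l$ as independent variables. For $l\ge1$, regard $\hat Z^l$ as the function of them whose rows are $\one^\top$ and the $\psi_l(\xi_j)^\top$. Introduce multipliers $\Delta^l$ of the same size as $A^l$, and put
\[
\mathcal M(W,A,\Delta)=\bar\ell(u)+\lambda\sum_{l=1}^L\|W^l\|^2+\sum_{l=1}^L\big\langle\Delta^l,\,W^l\hat Z^{l-1}-A^l\big\rangle .
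\]
Given a critical point $\theta$, let $A$ be its forward pass, so that $\partial_\Delta\mathcal M=0$. Let $\Delta$ be given by backpropagation:
\[
\Delta^L=\nabla\bar\ell(u)^\top,\qquad
\Delta^l=\sigma'(A^l)\odot\sum_{k=l}^{L-1}\rho_{l+1}\cdots\rho_k\,(\tilde W^{k+1})^\top\Delta^{k+1}.
\]
These equations say that $\partial_A\mathcal M=0$. By the chain rule, $\partial_W\mathcal M=\nabla F_h(\theta)=0$. Thus $(W,A,\Delta)$ is a critical point of $\mathcal M$, with value $F_h(\theta)$. By Lemma \ref{lem:lin} and the recursion above, the Frobenius norms of $A$ and $\Delta$ are bounded independently of $h$.

The function $\mathcal M$ is a strictly convex quadratic in $W$, minimized at $W^l=-\Delta^l(\hat Z^{l-1})^\top/(2\lambda)$. Eliminating $W$, we find that $(A,\Delta)$ is a critical point, with the same value, of
\[
\bar\ell(u)-\sum_{l=1}^L\langle\Delta^l,A^l\rangle-\frac1{4\lambda}\sum_{l=1}^L\big\langle(\Delta^l)^\top\Delta^l,\ (\hat Z^{l-1})^\top\hat Z^{l-1}\big\rangle .
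\]
Let $\delta_j\in\R^d$ collect the $j$-th rows $\delta_j^l$ of $\Delta^1,\dots,\Delta^{L-1}$. The last function has the form required by Lemma \ref{lem:sard}, with $v=(u,\Delta^L)$, $\nu_j=(\xi_j,\delta_j)$ and
\[
\phi(\xi,\delta)=\Big(\langle\delta,\xi\rangle,\ \big(\delta^l(\delta^l)^\top\big)_{l<L},\ \big(\psi_l(\xi)\psi_l(\xi)^\top\big)_{l<L}\Big).
\]
The outer function $g$ does not depend on $h$. Since $\sigma(0)=0$, the map $\phi$ vanishes to second order at the origin. Lemma \ref{lem:sard} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
The set $E$ is countable by Proposition \ref{pr:E}. Let $c\notin E$. We may assume $c\ge0$, since otherwise the sublevel sets are empty. As $E$ is closed, there is $0<\varepsilon\le1$ with $[c,c+\varepsilon]\cap E=\emptyset$. Each $F_h$ is proper and has no critical value in this interval. By the gradient flow, $S_h(c)\subset S_h(c+\varepsilon)$ is a homotopy equivalence for every $h$.

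Put $R^2=(c+1)/\lambda$, and choose $\eta\le1$ with $C_0\eta\le\varepsilon/2$. All the sublevel sets below lie in the ball $\|\theta\|\le R$, because $\ell\ge0$. Lemma \ref{lem:lin} gives
\[
S_N(c)\subset S_N^\eta(c+\varepsilon/2)\subset S_N(c+\varepsilon).
\]
The composite is an isomorphism in homology. So $H_*(S_N(c))$ is a graded submodule of the FI-module $H_*(S_N^\eta(c+\varepsilon/2))$. The latter is tame by Lemma \ref{lem:gram} and Proposition \ref{pr:tame}. Hence $H_*(S_N(c))$ is tame.

Conditions (a) and (c) give (i) and (iii). The coinvariants of $\Gamma_h$ are a quotient of those of its subgroup $\Sh_h$, so (b) and (F4) give (ii). Finite generation gives (v), and Theorem \ref{th:cefn} together with (i) gives (iv).

By (v), for large $h$ the space $H_k(S_{h+1}(c))$ is spanned by the $\Sh_{h+1}$-translates of the image of $H_k(S_h(c))$. So the maps in (vi) are surjective for large $h$. A sequence of surjections between finite-dimensional spaces eventually consists of isomorphisms, which proves (vi).
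\end{proof}

\subsection{Proof of Theorem \ref{th:persistent}}

We first replace the dataset by one taken from a finite list.

\begin{lemma}\label{lem:compress}
Given $R,\varepsilon>0$, there is a finite list of pairs $(\Sigma^0,y')$, depending only on $\sigma,\ell,L,r_0,R$ and $\varepsilon$, with the following property. For every dataset and every width, there is a second dataset in the same input space such that:
\begin{itemize}
\item its inputs have norm at most $r_0$;
\item its Gram matrix and labels form a pair in the list;
\item its loss $\mathcal L'$ satisfies $|\mathcal L'-\mathcal L|\le\varepsilon/4$ on $\{\|\theta\|\le R\}$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof, $C$ depends only on $\sigma,\ell,L,r_0$ and $R$. Draw $n$ samples $(x_i',y_i')$ independently and uniformly from the dataset. Let $\epsilon_i$ be independent random signs, and put
\[
\mathcal R_l=\mathbb E\sup_{\|\theta\|\le R}\Big|\frac1n\sum_i\epsilon_i\,\hat z^{\,l}(x_i')\Big| .
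\]
Then $\mathcal R_0\le M/\sqrt n$.

Write $\sigma(t)=t\beta(t)$, with $\beta$ analytic. Write the $j$-th row of $W^l$ as $t_jw_j$, with $|w_j|=1$, $t_j\ge0$ and $\sum t_j^2\le R^2$. For $s=w_j\cdot\hat z^{\,l-1}\in[-M,M]$,
\[
\sigma(t_js)=t_j\Big(\beta(0)\,s+\int_0^{t_j}s^2\beta'(ts)\,dt\Big).
\]
For a unit vector $w$, put $s_i=w\cdot\hat z^{\,l-1}(x_i')$. Taking the Euclidean norm over $j$ gives
\[
\Big|\sum_i\epsilon_i\,\sigma(a^l(x_i'))\Big|
\le R\,|\beta(0)|\sup_{\theta,w}\Big|\sum_i\epsilon_is_i\Big|
+R\int_0^R\sup_{\theta,w}\Big|\sum_i\epsilon_i\,s_i^2\beta'(ts_i)\Big|\,dt .
\]
The functions $s\mapsto s^2\beta'(ts)$ vanish at $0$ and are $C$-Lipschitz on $[-M,M]$, uniformly for $t\in[0,R]$. The contraction principle \cite[Theorem 4.12]{LT} states that composing with $C$-Lipschitz functions vanishing at $0$ multiplies such an expected supremum by at most $2C$. Including the constant coordinate and the skip connection, we get $\mathcal R_l\le n^{-1/2}+C\mathcal R_{l-1}$. Hence $\mathcal R_{L-1}\le C/\sqrt n$.

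Now apply symmetrization, and then the contraction principle to the functions $\ell(\cdot,y_i')-\ell(0,y_i')$. The expected supremum, over $\|\theta\|\le R$, of the difference between $\mathcal L$ and the loss of the subsample is at most
\[
C\big(n^{-1/2}+R\,\mathcal R_{L-1}\big)\le C'/\sqrt n .
\]
Fix $n$ with $C'/\sqrt n\le\varepsilon/8$, and choose a subsample that achieves this bound.

Express its inputs in an orthonormal basis of their span, which has dimension at most $n$. Round the coordinates toward zero to multiples of $\delta$, and round the labels to a fixed finite $\delta$-net of $\mathcal Y$. By Lemma \ref{lem:lin}, the loss changes by at most $C\delta\sqrt n$. This is at most $\varepsilon/8$ for a fixed small $\delta$. Only finitely many Gram matrices and label vectors can result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:persistent}]
Put $R^2=(c+1)/\lambda$ and $\eta=\min\{1,\varepsilon/(4C_0)\}$. Given a dataset and a width $h$, take the dataset of Lemma \ref{lem:compress}. Let $S'$ be the sublevel set at $c+\varepsilon/2$ of its regularized loss, with activation $\sigma_\eta$. By Lemmas \ref{lem:lin} and \ref{lem:compress},
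\[
S_h(c)\subset S'\subset S_h(c+\varepsilon),
\]
and all three sets are invariant under $\Gamma_h$. So the two ranks in the theorem are at most $B(S')$ and $B(S'/\Gamma_h)$, respectively.

By Lemma \ref{lem:gram}, $H_*(S')\cong H_*(T_{[h]})$ as a representation of $\Sh_h$. Here $T$ is one of finitely many families, determined by the list and by the pattern of skip connections. By Proposition \ref{pr:tame}, each of these families is tame, with exponent $K=\lfloor M^2R^2/\eta^2\rfloor\le\kappa\varepsilon^{-2}$. Let $C$ be the largest of their constants. Conditions (a) and (b), together with (F4), give the two bounds.
\end{proof}

\subsection{Proofs of Propositions \ref{pr:zero}, \ref{pr:cube} and \ref{pr:basins}}

\begin{proof}[Proof of Proposition \ref{pr:zero}]
A hidden unit with weight $w$ and bias $b$ has the feature vector $(\tanh(b-w),\tanh b,\tanh(b+w))$, which is monotone. Let $\mathcal O\subset\R^{2h}$ be the open set of hidden parameters whose feature vectors, together with $\one$, span $\R^3$.

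Outside $\mathcal O$, every output vector is monotone. Its squared distance from $(0,1,0)$ is then at least $1/2$, so the loss is at least $1/6$. Hence $S_h(c)$ projects into $\mathcal O$. The fibers are convex, and the interpolating output layer of minimum norm is a continuous section. Thus $S_h(c)\simeq\mathcal O$.

Use the coordinates $(p,q)=(\tanh w,\tanh b)\in(-1,1)^2$. The feature vector is constant when $p=0$. Otherwise, its class modulo $\one$ spans a line that determines, and is determined by,
\[
\frac{\tanh(b+w)-\tanh b}{\tanh b-\tanh(b-w)}=\frac{1-pq}{1+pq}.
\]
Let $Z=\{p=0\}$ and $Z_\mu=Z\cup\{p\ne0,\ pq=\mu\}$. The complement of $\mathcal O$ is the disjoint union of $Z^h$ and the sets $Z_\mu^h\setminus Z^h$, for $\mu\in(-1,1)$.

The set $Z$ is an open arc, and each $Z_\mu$ is a disjoint union of three open arcs. The compactly supported Euler characteristic $\chi_c$ of semialgebraic sets is additive, and it is multiplicative over fibers of constant $\chi_c$ \cite[Ch.~4]{vdD}. Therefore
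\[
\chi_c(\mathcal O)=1-\Big[(-1)^h-\big((-3)^h-(-1)^h\big)\Big]=1-2(-1)^h+(-3)^h .
\]
Since $\mathcal O$ is a manifold of even dimension, $\chi(\mathcal O)=\chi_c(\mathcal O)$. Hence $B(S_h(c))\ge|\chi(\mathcal O)|\ge3^h-3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:cube}]
Let $\xi\in\R^h$ be the vector of hidden biases. For fixed $\xi$, the function $F_h$ is a strictly convex quadratic in the other parameters. Moving them to their minimizer gives a homotopy equivalence of $S_h(c)$ with $T=\{\xi:\bar F\le c\}$, where
\[
\bar F=\frac{\lambda y^2}{1+\lambda+\sum_js_j}+\lambda\sum_j\big(\operatorname{artanh}\sqrt{s_j}\big)^2,\qquad s_j=\tanh^2\xi_j .
\]
The power series of $(\operatorname{artanh}\sqrt s)^2=s+\frac23s^2+\cdots$ has positive coefficients. So $\bar F$ is a strictly convex symmetric function of $s\in[0,1)^h$, with compact sublevel sets. For $h\ge1$ its unique minimizer therefore has equal coordinates. They are nonzero, because $\partial\bar F/\partial s_j<0$ at $s=0$ when $|y|>1+\lambda$. Hence $c_h<c_{h-1}$.

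Cover $\R^h$ by its closed orthants. An intersection $O$ of orthants is obtained by prescribing weak signs on a set $I$ of coordinates and setting the other coordinates to zero. Through $\xi\mapsto s$, the set $T\cap O$ is homeomorphic to a convex set. It is nonempty exactly when $c_{|I|}\le c$, that is, when $|I|\ge k$.

The $(h-k)$-skeleton of the cube consists of the points with at least $k$ coordinates equal to $\pm1$. Its intersection with $O$ is star-shaped if $|I|\ge k$, and empty otherwise. The two covers thus have the same nerve, and all their nonempty intersections are contractible. By (F1) and the nerve theorem \cite{Bj}, the two spaces are homotopy equivalent.

The reduced homology of the skeleton is concentrated in degree $h-k$. The cube is contractible and has $2^i\binom hi$ faces of codimension $i$. Comparing Euler characteristics gives the formula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:basins}]
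For $w\in\R^{n_0+1}$, put $\varphi(w)=(\tanh(w\cdot\hat x_i))_{i\le m}$. Since $m\ge n_0+2$, there is a nonzero $v\in\R^m$ with $\sum_iv_i\hat x_i=0$. The function $g(w)=v\cdot\varphi(w)$ is odd and bounded, and $g(w)=O(|w|^3)$ at the origin.

It is not identically zero. Indeed, choose $w'$ such that the numbers $w'\cdot x_i$ are distinct. Then the functions $t\mapsto\tanh(t+w'\cdot x_i)$ have disjoint sets of complex poles, so they are linearly independent.

We can therefore rescale $v$ so that $|g(w)|\le2\lambda|w|$ for all $w$, and $g(w_*)=2\lambda|w_*|$ for some $w_*\ne0$. Put
\[
u_*=k\,|w_*|\,\varphi(w_*),\qquad y=u_*+\tfrac m2\,v,\qquad F_*=v\cdot u_*+\tfrac m4|v|^2 .
\]
The output vector of the network is $u=b\one+\sum_j\alpha_j\varphi(w_j)$, where $\alpha_j$ are the output weights and $b$ is the output bias. Expanding the square and using $v\cdot\one=0$, we get
\[
F_h=F_*+\tfrac1m|u-u_*|^2+\lambda b^2+\sum_j\Phi(\alpha_j,w_j),
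\]
where
\[
\Phi(\alpha,w)=\lambda(\alpha^2+|w|^2)-\alpha\,g(w)\ \ge\ \lambda(|\alpha|-|w|)^2\ \ge\ 0 .
\]
Since $g(w)=O(|w|^3)$, there is $0<\delta<|w_*|$ such that $\Phi\ge\lambda\delta^2/2$ on the sphere $\alpha^2+|w|^2=\delta^2$. Put $\varepsilon_0=\lambda\delta^2/4$. If $c\le F_*+\varepsilon_0$, no unit of a network in $S_h(c)$ lies on this sphere. So the set $I$ of units outside the sphere is constant on each component of $S_h(c)$. Its size is constant on each component of the quotient.

Now let $I\subset[h]$ be any set of size $k'\ge k$. Put $(\alpha_j,w_j)=(k|w_*|/k',\,w_*)$ for $j\in I$, and set all other parameters to zero. Then $u=u_*$ and
\[
F_h-F_*=\lambda|w_*|^2\,\frac{(k'-k)^2}{k'} .
\]
Taking $k'=k$ shows that $\min F_h=F_*$, and that $S_h(c)$ has at least $\binom hk$ components. Put $\gamma=\delta/(\sqrt8\,|w_*|)<1$. For every integer $k'$ with $k\le k'\le k+\gamma\sqrt k$, we have $k'\le2k\le h$ and $F_h-F_*\le\varepsilon_0/2$. There are at least $\gamma\sqrt k$ such integers, and they give distinct components of $S_h(c)/\Gamma_h$.
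\end{proof}

\end{document}
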